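\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pa}{\mathit{Pa}}
\newcommand{\pa}{\mathit{pa}}
\newcommand{\FF}{\mathcal{F}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Counterfactuals in Nondeterministic Causal Models\\ with Bounded Hidden Causes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On Beckers's nondeterministic semantics, probabilities of counterfactuals can be read off a Causal Bayesian Network, provided that the network omits no causes at all. I replace this proviso with a much weaker one: every variable may have hidden causes, as long as those of different variables are independent and change the odds of their child by at most a fixed factor $\Gamma$. For every finite network, I prove that ignoring the hidden causes when computing the chance of an outcome gives a mean squared error of at most $A^\theta$. Here $A$ is a sum of squared influences that is computed from the network alone, and the exponent $\theta=2\sqrt\Gamma/(\Gamma+1)$ is optimal. For complete graphs, Markov chains, and monotone binary networks there is a converse: along a sequence of networks, the worst-case error vanishes if and only if $A$ does. An analogous criterion decides when joint probabilities of an actual and a counterfactual outcome are asymptotically point identified in these networks, provided that the two worlds cannot reconverge. Under the same proviso, gradually decided outcomes asymptotically obey Gaussian copula bounds that are optimal for that class. Deterministic models, by contrast, can leave probabilities of causation widely undetermined in networks that meet the criterion.
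\end{abstract}

\section{Introduction}\label{sec:int}

A Causal Bayesian Network (CBN) lists the chances of the values of each variable given the values of its parents, and thereby fixes the effect of every intervention. On the standard view it does not fix the probabilities of counterfactuals \citep{pearl09}. The chances are taken to reflect our ignorance of hidden variables that determine everything, and different choices of these variables give different answers. In general one has to settle for bounds \citep{tian00,zhang22}.

\citet{beckers25a} allows some chance to remain after the hidden variables have been fixed. This makes it coherent to suppose that there are no hidden variables, and under that supposition his semantics assigns a probability to every counterfactual on the basis of the CBN alone. He points out how strong the supposition is, and raises the problem of finding much weaker ones that are still informative. In later work he calls it \emph{causal completeness}, to distinguish it from the usual assumption of \emph{causal sufficiency}, which excludes only hidden common causes \citep{beckers25b}.

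A good deal depends on this problem. Suppose that a patient was exposed to a toxin and fell ill, and that we ask whether she would have stayed healthy without the exposure. Many intermediate events lie between exposure and illness. One may well believe that each of them is partly a matter of chance. It is much harder to believe that nothing outside our model has any bearing on any of them. If small omissions at each step added up to the usual ignorance about the final outcome, then nondeterminism would do little for counterfactual inference in complex systems.

I show that under causal sufficiency the omissions do not add up, and that for a large class of outcomes they cancel. Suppose that the hidden causes of each variable can change its odds by a factor of at most $\Gamma$. Let $a_i$ be the expected amount by which observing the $i$th variable moves our forecast of the outcome. Theorem~\ref{thm:main} says that in every finite CBN, assuming completeness produces a mean squared error in the patient's chance of illness of at most
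\[
\Big(\sum_i a_i^2\Big)^{2\sqrt\Gamma/(\Gamma+1)} .
\]
There is no further dependence on the graph, the number of variables, or their ranges, and the exponent cannot be improved. For three broad classes of networks, the sum must be small for the worst-case error to be small. If the actual and counterfactual worlds do not reconverge, a similar criterion governs probabilities of causation (Theorem~\ref{thm:world}). When it is met, Beckers's value becomes the only possible one in the limit, for every fixed $\Gamma$. Deterministic models over the very same networks can put the probability of necessity at $9\%$ or at $90\%$ (Example~\ref{ex:patient}).

Section~\ref{sec:mod} introduces the models. Sections~\ref{sec:con} and~\ref{sec:wor} treat counterfactuals relative to a context and relative to an actual world, which are the probabilistic counterparts of Beckers's two main logics. Section~\ref{sec:com} draws the contrast with deterministic models, shows why the assumptions are needed, and discusses related work. The proofs are collected in the Appendix.

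\section{Causal Models with Bounded Hidden Causes}\label{sec:mod}

All variables have finite ranges, of arbitrary size. A CBN $C$ consists of variables $V=(V_1,\dots,V_n)$, a set of parents $\Pa_i\subseteq\{V_1,\dots,V_{i-1}\}$ for each $V_i$, and tables $P_i(v\mid\pa)$. Its distribution is the product of the tables. A value of $V$ is a \emph{state}. An intervention replaces the tables of some variables with point masses, and I call the remaining variables \emph{free}.

\begin{definition}\label{def:model}
A \emph{model over $C$} consists of mutually independent exogenous variables $U=(U_1,\dots,U_n)$, where $U_i$ is a parent of $V_i$ only, and tables $P_i(v\mid\pa,u)$ such that
\[
\sum_u \Pr(U_i=u)\,P_i(v\mid\pa,u)=P_i(v\mid\pa).
\]
Given $U$, the distribution of $V$ is the product of these tables. The model is \emph{deterministic} if all of their entries are $0$ or $1$.
\end{definition}

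These are the Markovian probabilistic nondeterministic models of \citet{beckers25a} that induce $C$, with the exogenous parents of each variable bundled together. Values of $U_i$ that have probability zero are discarded. A value of $U$ is a \emph{context}. The network $C$ is itself a model over $C$, in which every $U_i$ is constant. Completeness is the assumption that this model is the true one. I assume only the following.

\begin{definition}\label{def:bounded}
Let $\Gamma>1$. A model is \emph{$\Gamma$-bounded} if for all $i$, $\pa$, $u,u'$, and $v,v'$,
\[
P_i(v\mid\pa,u)\,P_i(v'\mid\pa,u')\le\Gamma\,P_i(v'\mid\pa,u)\,P_i(v\mid\pa,u').
\]
\end{definition}

This is the odds ratio bound familiar from sensitivity analysis \citep{rosenbaum87}, imposed on each mechanism. A model is $\Gamma$-bounded for some $\Gamma$ exactly when its hidden causes affect how likely the values of a variable are, but not which values are possible given its endogenous parents. The CBN may contain deterministic mechanisms and arbitrarily rare events, and hidden causes may interact with the other parents in any way. Three constants recur:
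\[
\rho=\Big(\frac{\sqrt\Gamma-1}{\sqrt\Gamma+1}\Big)^2,\qquad
\theta=\frac{1-\rho}{1+\rho}=\frac{2\sqrt\Gamma}{\Gamma+1},\qquad
\kappa=\min\Big\{1,\frac{(\Gamma-1)^2}{4}\Big\}.
\]
For instance, $\Gamma=9$ lets a hidden cause turn an even chance into $1/4$ or $3/4$, and gives $\rho=1/4$ and $\theta=3/5$. Since every variable has its own hidden cause, the odds of an entire state can vary by a factor $\Gamma^n$ across contexts. A $\Gamma$-bounded model is therefore in general far from complete.

\section{Single Context Counterfactuals}\label{sec:con}

An \emph{outcome} is a function $Y$ from states to $[0,1]$, such as the indicator of an event. In a context $u$, its chance is $\mu_M(u)=\E_M[Y\mid U=u]$. Completeness says that this equals the value $\E Y$ computed in $C$.

\begin{definition}
The \emph{error of completeness} in a model $M$ over $C$ is
\[
\err(M)=\E\big[(\mu_M(U)-\E Y)^2\big].
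\]
Its supremum over all $\Gamma$-bounded models over $C$ is $\err_\Gamma(C,Y)$.
\end{definition}

An intervention turns a $\Gamma$-bounded model over $C$ into a $\Gamma$-bounded model over the intervened network. The definition thus also covers the chance that $Y$ would have in context $u$ under any intervention. In a deterministic model the error is always $\Var Y$, its largest possible value. I bound it by quantities that involve no hidden variables.

\begin{definition}\label{def:inf}
In the CBN $C$, let $F_i=\E[Y\mid V_1,\dots,V_i]$ be the \emph{forecast} of $Y$ at stage $i$, and let $\Delta_i=F_i-F_{i-1}$. The \emph{influence} and the \emph{local influence} of $V_i$ are
\[
a_i=\E|\Delta_i|,\qquad b_i=\E\big|\E[Y\mid V_i,\Pa_i]-\E[Y\mid\Pa_i]\big|.
\]
Put $A=\sum_i a_i^2$ and $B=\sum_i b_i^2$. The pair $(C,Y)$ is \emph{transparent} if $a_i=b_i$ for all $i$.
\end{definition}

Note that $\sum_i\E\Delta_i^2=\Var Y$. So $A$ is small compared to $\Var Y$ when the variance is contributed by moves of the forecast that are rare at any given stage. Some events do decide the outcome, but we cannot say in advance which ones.

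\begin{proposition}\label{pro:trans}
We always have $b_i\le a_i$, and hence $B\le A\le\Var Y\le 1/4$. The pair $(C,Y)$ is transparent in each of the following cases.
\begin{enumerate}
\item[(a)] \emph{Complete graphs:} each free variable has all earlier free variables as parents.
\item[(b)] \emph{Markov chains:} the only free parent of each free variable is the preceding one, and $Y$ is a function of the last.
\item[(c)] \emph{Monotone binary networks:} the free variables take values in $\{0,1\}$, and both $Y$ and all $P_i(1\mid\pa)$ are nondecreasing in them.
\end{enumerate}
\end{proposition}

Case (a) places no restriction on the distribution or the outcome. It covers processes in which each step may depend on the whole history, such as autoregressive text generation. Here is the main result.

\begin{theorem}\label{thm:main}
For every CBN $C$, every outcome $Y$, and every $\Gamma>1$,
\[
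\frac{1-\theta^2}{4}\,B\ \le\ \err_\Gamma(C,Y)\ \le\ \kappa\,A^{\theta}.
\]
The exponent is optimal for every $\Gamma$: given $\theta'>\theta$ and $K>0$, there is a transparent pair with $\err_\Gamma(C,Y)>K A^{\theta'}$.
\end{theorem}

\begin{corollary}\label{cor:main}
Along any sequence of transparent pairs $(C,Y)$, the following are equivalent: $\err_\Gamma\to0$ for some $\Gamma>1$; $\err_\Gamma\to0$ for every $\Gamma>1$; and $A\to0$.
\end{corollary}

Since $\theta\ge\Gamma^{-1/2}$, the error still vanishes with $A$ if $\Gamma$ grows as $o(\log^2(1/A))$.

The value of $\Gamma$ is asymptotically irrelevant even without transparency. Moreover, if the tables have bounded size, then one explicit model decides the matter for every graph. In the \emph{test model} $M^*$ over $C$, the variable $U_i$ is an array $\xi$ of independent fair signs, one for each entry of the table of $V_i$, and
\[
P_i(v\mid\pa,\xi)=P_i(v\mid\pa)\Big(1+\tfrac14\Big(\xi(v,\pa)-\sum_w P_i(w\mid\pa)\,\xi(w,\pa)\Big)\Big).
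\]
The factor in parentheses lies in $[1/2,3/2]$, so $M^*$ is $9$-bounded.

\begin{theorem}\label{thm:all}
\begin{enumerate}
\item[(a)] For all $\Gamma,\Gamma_0>1$ there is a $\gamma>0$ such that $\err_\Gamma(C,Y)\le\err_{\Gamma_0}(C,Y)^\gamma$ for all $C$ and $Y$.
\item[(b)] For all $\Gamma>1$ and $D\ge1$ there is a $\gamma>0$ such that $\err_\Gamma(C,Y)\le\err(M^*)^\gamma$ whenever every table of $C$ has at most $D$ entries.
\end{enumerate}
Consequently, along any sequence of networks with tables of bounded size, and for every fixed $\Gamma>1$, we have $\err_\Gamma\to0$ if and only if $\err(M^*)\to0$.
\end{theorem}

Theorem~\ref{thm:main} bears on the dispute over personalised treatment \citep{mueller23,dawid23}. Let $\mu_x$ and $A_x$ refer to the network in which the treatment is set to $x$ and its non-descendants are held at their observed values. A doctor who knew the entire context could improve on the best treatment according to the CBN by only
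\[
\E\max_x\mu_x(U)-\max_x\E\mu_x(U)\le\Big(\sum_x\Var\mu_x(U)\Big)^{1/2}\le\Big(\kappa\sum_x A_x^\theta\Big)^{1/2}.
\]

\section{Single World Counterfactuals}\label{sec:wor}

Probabilities of causation compare a counterfactual world with an actual one. Given an actual world $(u,v)$ and an intervention $X\gets x'$, the \emph{actualized refinement} of \citet{beckers25a} generates a counterfactual state $V'$ one variable at a time. The variable $X$ is set to $x'$. Any other variable keeps its actual value if its parents have their actual values, and is otherwise drawn afresh from $P_i(\cdot\mid\Pa_i',u_i)$. For deterministic models this is Pearl's semantics.

Fix a variable $X$ and values $x\ne x'$. Let $Z$ consist of the other variables that are not descendants of $X$, and fix $z$ with $\Pr(X=x,Z=z)>0$. For two outcomes $Y$ and $Y'$, the query is
\[
Q_M=\E_M\big[Y(V)\,Y'(V')\mid X=x,Z=z\big].
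\]
For indicators, this is the probability that $Y$ occurs and that $Y'$ would have occurred under $X\gets x'$. The probabilities of necessity and of sufficiency given $z$ are such queries divided by an observable probability. For binary $X$, the probability of benefit is a weighted average of two of them.

Let $P$ be the distribution of $C$ under $X\gets x,Z\gets z$, and let $P'$ be its distribution under $X\gets x',Z\gets z$. From now on $p=\E_PY$, $\Delta_i$, $a_i$, and $b_i$ refer to $Y$ in the first of these networks. Their primed versions refer to $Y'$ in the second.

\begin{definition}\label{def:rec}
Let $I$ index the proper descendants of $X$. The \emph{reconvergence term} is
\[
R=\sum_{i\in I}c_i^{\theta},\qquad\text{where}\quad c_i=\sum_{\pa}P(\Pa_i=\pa)\,P'(\Pa_i=\pa).
\]
The two worlds \emph{cannot reconverge} if $R=0$.
\end{definition}

The number $c_i$ is the probability that independent runs of the two networks agree on the parents of $V_i$, so it too involves no hidden variables. The worlds cannot reconverge if $X$ is a parent of all of its proper descendants, as in a complete graph. More generally, $R$ is small if the parents are described finely enough that exact agreement is rare.

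\begin{theorem}\label{thm:world}
Let $C$ be any CBN and let $\Gamma>1$.
\begin{enumerate}
\item[(a)] Every $\Gamma$-bounded model $M$ over $C$ satisfies
\[
|Q_M-pp'|\le\kappa\Big(\sum_i a_ia_i'\Big)^\theta+R.
\]
\item[(b)] In every such model, conditionally on $X=x$ and $Z=z$,
\[
\E\,\big|\E_M[Y'(V')\mid U,V]-p'\big|\le\sqrt\kappa\,\Big(\sum_i (a_i')^2\Big)^{\theta/2}+R.
\]
\item[(c)] Suppose that $R=0$. Then the value given by completeness is $Q_C=pp'$. If also $\beta=\sum_ib_ib_i'>0$, then some $\Gamma$-bounded model $M$ over $C$ satisfies
\[
|Q_M-pp'|\ge\frac{1-\theta^2}{32}\cdot\frac{\beta}{\lceil\log_2(1/\beta)\rceil}.
\]
\end{enumerate}
\end{theorem}

Part (b) says that when its right side is small, even a full description of the actual world, hidden causes included, rarely changes the probability of the counterfactual by much. Parts (a) and (c) combine into a criterion for identification. The \emph{identified set} consists of the values $Q_M$ of all $\Gamma$-bounded models over $C$.

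\begin{corollary}\label{cor:world}
Fix $\Gamma>1$. Consider a sequence of queries for which the worlds cannot reconverge and both outcomes are transparent in their respective networks. The diameter of the identified set tends to $0$ if and only if $\sum_ia_ia_i'\to0$. In that case $Q_M-Q_C\to0$, uniformly over $\Gamma$-bounded models.
\end{corollary}

Informally, a hidden cause of $V_i$ can link the two outcomes only if $V_i$ matters in both worlds. The sum $\sum_ia_ia_i'$ measures how often this happens when the worlds are independent. Earlier hidden causes may steer both worlds towards the same decisive events, and the work in the proof goes into showing that this costs no more than the exponent $\theta$.

\subsection{Partial Identification}

Informative bounds remain when the criterion fails. Let $\Phi$ be the standard normal distribution function. Let $J_r(p,p')=\Pr(\Phi(G)\le p,\ \Phi(G')\le p')$, where $G$ and $G'$ are jointly normal, standard, and have correlation $r$. I call the outcomes \emph{gradually decided} if
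\[
L=\sum_i\big(\E|\Delta_i|^3+\E|\Delta_i'|^3\big)
\]
is small, as it is when they depend on the accumulation of many small independent contributions.

\begin{theorem}\label{thm:partial}
Let $Y$ and $Y'$ be indicators, and let $M$ be a $\Gamma$-bounded model over any CBN.
\begin{enumerate}
\item[(a)] $|Q_M-pp'|\le\rho\sqrt{p(1-p)p'(1-p')}+R$, and $Q_M\le(pp')^{(1+\theta)/2}+R$.
\item[(b)] For every $\varepsilon>0$ there is a $\delta>0$, depending only on $\varepsilon$ and $\Gamma$, such that $L\le\delta$ implies
\[
J_{-\rho}(p,p')-\varepsilon-R\ \le\ Q_M\ \le\ J_\rho(p,p')+\varepsilon+R.
\]
\end{enumerate}
The bounds in (b) are optimal for this class of networks. For all $p_*,p_*'\in(0,1)$ and $r\in[-\rho,\rho]$, there is a sequence of networks and $\Gamma$-bounded models with $R=0$, $L\to0$, $(p,p')\to(p_*,p_*')$, and $Q_M\to J_r(p_*,p_*')$.
\end{theorem}

Take $\Gamma=9$, $R=0$, and an even chance of recovery both with and without treatment. If recovery is gradually decided, the probability of benefit is confined to about $[0.21,0.29]$, however many variables there are. The bounds of \citet{tian00} for the same trial are $[0,0.5]$.

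\section{Comparison to Deterministic Models and Related Work}\label{sec:com}

The first example returns to the patient from the introduction. The calculations for all examples are in the Appendix.

\begin{example}\label{ex:patient}
Following \citet{rothman76}, suppose that illness occurs when all $k$ components of at least one of $m$ disjoint sufficient causes are present. Each component has the exposure $X\in\{0,1\}$ as its only endogenous parent, and is present with probability $q_x$ under $X\gets x$. Let $m\to\infty$ with $k=o(m)$, and choose $q_0$ and $q_1$ so that the risk of illness is $0.10$ without exposure and $0.11$ with it. Then $R=0$ and $\sum_ia_ia_i'=O(k/m)$.

By Theorem~\ref{thm:world}, the probability that an exposed and ill patient would have stayed healthy without exposure tends to $0.9$, uniformly over $\Gamma$-bounded models. Yet for every $m$, one deterministic model over this CBN gives $0.9$ and another gives $1/11$. The hidden causes are independent in both, so independence alone does not produce the identification.
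\end{example}

\begin{example}\label{ex:history}
Divide a period into $n$ intervals, and let $V_i$ record which event, if any, occurs in the $i$th. Suppose that the probability of an event is at most $\lambda/n$, whatever the history. The dependence on the past is otherwise arbitrary. Then $A\le4\lambda^2/n$ for every outcome.
\end{example}

The next two examples show that neither the independence of the hidden causes nor the reconvergence term can be dispensed with.

\begin{example}\label{ex:common}
Take any network with a complete graph and distribution $P$. Let a single fair sign $U$ be a parent of every variable, with
\[
\Pr(V=v\mid U=u)=P(v)\big(1+su\,(Y(v)-\E Y)\big).
\]
The distribution of $V$ is still $P$. For a suitable $s>0$ that depends only on $\Gamma$, every mechanism satisfies the inequality in Definition~\ref{def:bounded}. But the error of completeness is $s^2(\Var Y)^2$, however small $A$ is. This is a version of an observation by \citet{santha86}.
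\end{example}

\begin{example}\label{ex:rec}
Change Example~\ref{ex:patient} so that the only child of $X$ is a fair coin $W$, which replaces $X$ as the parent of the components. Give the components the same chances for both values of $W$, and let $Y=Y'$ indicate illness, with fixed risk $p$. Still $\sum_ia_ia_i'\to0$. But a hidden cause of $W$ affects whether the worlds reconverge, and the identified set has diameter at least $\rho\,p(1-p)$.
\end{example}

\subsection{Related Work}

\citet{galhotra24} identify counterfactuals in a CBN by assuming that the responses of a variable to different parent values are independent. \citet{beckers25b} relates their semantics to his own and grounds both in completeness. The results above allow this independence to fail at every variable, and say when the answer is nonetheless nearly right.

The closest work on causal models is that of \citet{watson26}. They derive sharp bounds on probabilities of causation in nondeterministic models with a binary treatment and outcome, under several assumptions on the hidden mechanism types. \citet{lally26} use these models for robust counterfactual policy optimisation in Markov decision processes. Much earlier, \citet{robins89} showed that unobserved variation in individual chances obstructs the identification of the probability of causation. I make no claim of novelty for restricting that variation by a sensitivity parameter. What is new here is how a restriction on single mechanisms propagates through an arbitrary network, and the resulting criterion for the bounds to close.

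Mathematically, Theorem~\ref{thm:main} extends the noise sensitivity theorem of \citet{bks99}, in the quantitative form due to \citet{keller13}, to all finite Bayesian networks. Their setting is recovered when the $V_i$ are independent fair coins and each $U_i$ is a noisy copy of $V_i$. The step from hypercontractivity to influences, by way of martingale increments and H\"older's inequality, is the argument given for that setting by van Handel \citep{rosenthal20}, building on \citet{falik07}.

In the present setting the variables are dependent, their chances may be arbitrarily small, and the hidden causes are chosen adversarially. So a different source of hypercontractivity is needed. I obtain it, with the constant of \citet{bonami70}, from the contraction theorem of \citet{birkhoff57}. The use of that theorem to control matrix norms goes back at least to \citet{gautier21}. The inequality is then passed along the network by a supermartingale argument in the spirit of \citet{neveu76}.

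Lastly, Theorem~\ref{thm:partial}(b) is a network version of the Majority is Stablest theorem \citep{moo10}. Its proof adapts that of \citet{de16}.

\section{Conclusion}

Causal completeness is a stronger assumption than the nondeterministic semantics often needs. If hidden causes are independent and of bounded strength, then the error of ignoring them is controlled by influences that can be computed from the CBN. In transparent networks these influences also tell us exactly when the error vanishes.

The identification is approximate for any fixed network and exact only in the limit. Like completeness, the bound $\Gamma$ cannot be tested from the CBN. For probabilities of causation, the results are informative only when reconvergence is rare, and a criterion for networks in which it is frequent remains open.

\begin{thebibliography}{99}

\bibitem[Beckers(2025a)]{beckers25a}
S.~Beckers. Nondeterministic causal models. In \emph{Conference on Causal Learning and Reasoning (CLeaR)}, 2025. arXiv:2405.14001.

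\bibitem[Beckers(2025b)]{beckers25b}
S.~Beckers. Causal counterfactuals reconsidered. arXiv:2512.12804, 2025.

\bibitem[Benjamini et~al.(1999)]{bks99}
I.~Benjamini, G.~Kalai, and O.~Schramm. Noise sensitivity of Boolean functions and applications to percolation. \emph{Publications Math\'ematiques de l'IH\'ES}, 90:5--43, 1999.

\bibitem[Birkhoff(1957)]{birkhoff57}
G.~Birkhoff. Extensions of Jentzsch's theorem. \emph{Transactions of the American Mathematical Society}, 85:219--227, 1957.

\bibitem[Bonami(1970)]{bonami70}
A.~Bonami. \'Etude des coefficients de Fourier des fonctions de $L^p(G)$. \emph{Annales de l'Institut Fourier}, 20(2):335--402, 1970.

\bibitem[Dawid and Senn(2023)]{dawid23}
A.~P. Dawid and S.~Senn. Personalised decision-making without counterfactuals. arXiv:2301.11976, 2023.

\bibitem[De et~al.(2016)]{de16}
A.~De, E.~Mossel, and J.~Neeman. Majority is stablest: discrete and SoS. \emph{Theory of Computing}, 12(4):1--50, 2016.

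\bibitem[Falik and Samorodnitsky(2007)]{falik07}
D.~Falik and A.~Samorodnitsky. Edge-isoperimetric inequalities and influences. \emph{Combinatorics, Probability and Computing}, 16:693--712, 2007.

\bibitem[Galhotra and Halpern(2024)]{galhotra24}
S.~Galhotra and J.~Y. Halpern. Intervention and conditioning in causal Bayesian networks. In \emph{Advances in Neural Information Processing Systems 37}, 2024.

\bibitem[Gautier et~al.(2021)]{gautier21}
A.~Gautier, M.~Hein, and F.~Tudisco. The global convergence of the nonlinear power method for mixed-subordinate matrix norms. \emph{Journal of Scientific Computing}, 88, 2021.

\bibitem[Keller and Kindler(2013)]{keller13}
N.~Keller and G.~Kindler. Quantitative relation between noise sensitivity and influences. \emph{Combinatorica}, 33:45--71, 2013.

\bibitem[Lally et~al.(2026)]{lally26}
J.~Lally, M.~Kazemi, N.~Paoletti, D.~Watson, and S.~Beckers. Robust counterfactual policy optimisation via nondeterministic causal models. arXiv:2608.02893, 2026.

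\bibitem[Mossel et~al.(2010)]{moo10}
E.~Mossel, R.~O'Donnell, and K.~Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. \emph{Annals of Mathematics}, 171:295--341, 2010.

\bibitem[Mueller and Pearl(2023)]{mueller23}
S.~Mueller and J.~Pearl. Personalized decision making -- a conceptual introduction. \emph{Journal of Causal Inference}, 11(1), 2023.

\bibitem[Neveu(1976)]{neveu76}
J.~Neveu. Sur l'esp\'erance conditionnelle par rapport \`a un mouvement brownien. \emph{Annales de l'Institut Henri Poincar\'e B}, 12:105--109, 1976.

\bibitem[Pearl(2009)]{pearl09}
J.~Pearl. \emph{Causality: Models, Reasoning, and Inference}. Cambridge University Press, 2nd edition, 2009.

\bibitem[Robins and Greenland(1989)]{robins89}
J.~M. Robins and S.~Greenland. The probability of causation under a stochastic model for individual risk. \emph{Biometrics}, 45:1125--1138, 1989.

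\bibitem[Rosenbaum(1987)]{rosenbaum87}
P.~R. Rosenbaum. Sensitivity analysis for certain permutation inferences in matched observational studies. \emph{Biometrika}, 74:13--26, 1987.

\bibitem[Rosenthal(2020)]{rosenthal20}
G.~Rosenthal. Ramon van Handel's remarks on the discrete cube. Lecture notes, 2020.

\bibitem[Rothman(1976)]{rothman76}
K.~J. Rothman. Causes. \emph{American Journal of Epidemiology}, 104:587--592, 1976.

\bibitem[Santha and Vazirani(1986)]{santha86}
M.~Santha and U.~V. Vazirani. Generating quasi-random sequences from semi-random sources. \emph{Journal of Computer and System Sciences}, 33:75--87, 1986.

\bibitem[Tian and Pearl(2000)]{tian00}
J.~Tian and J.~Pearl. Probabilities of causation: bounds and identification. \emph{Annals of Mathematics and Artificial Intelligence}, 28:287--313, 2000.

\bibitem[Watson and Beckers(2026)]{watson26}
D.~S. Watson and S.~Beckers. Probabilities of causation in nondeterministic causal models. arXiv:2611.18245, 2026.

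\bibitem[Zhang et~al.(2022)]{zhang22}
J.~Zhang, J.~Tian, and E.~Bareinboim. Partial counterfactual identification from observational and experimental data. In \emph{International Conference on Machine Learning}, 2022.

\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proofs of Theorems}

\begin{proof}[\bf Proof of Proposition~\ref{pro:trans}]
Put $\ell_i=\E[Y\mid V_i,\Pa_i]-\E[Y\mid\Pa_i]$. Given $\Pa_i$, the variable $V_i$ is independent of the earlier variables. So $\E[F_{i-1}\mid V_i,\Pa_i]=\E[F_{i-1}\mid\Pa_i]=\E[Y\mid\Pa_i]$, and therefore $\ell_i=\E[\Delta_i\mid V_i,\Pa_i]$. It follows that $b_i\le a_i$, with equality if $\Delta_i$ never takes both signs for a given value of $(V_i,\Pa_i)$. Also $A\le\sum_i\E\Delta_i^2=\Var Y\le1/4$.

If $V_i$ is not free, then $\Delta_i=0$. In cases (a) and (b), $\Delta_i$ is a function of $(V_i,\Pa_i)$. In case (c), extend the forecasts to all values of the free variables by $F_n=Y$ and
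\[
F_{i-1}=F_i(\cdot,0)+P_i(1\mid\Pa_i)\big(F_i(\cdot,1)-F_i(\cdot,0)\big).
\]
By backward induction each $F_i$ is nondecreasing. So $\Delta_i\ge0$ when $V_i=1$, and $\Delta_i\le0$ when $V_i=0$.
\end{proof}

The upper bounds rest on two lemmas. The first concerns a single mechanism. I write $\osc h=\max h-\min h$.

\begin{lemma}\label{lem:one}
In a $\Gamma$-bounded model, fix $i$ and $\pa$, and put $Tf(u)=\sum_vP_i(v\mid\pa,u)f(v)$. Take means and norms of $f$ under $P_i(\cdot\mid\pa)$, and those of $Tf$ under the distribution of $U_i$.
\begin{enumerate}
\item[(a)] $\|Tf\|_2\le\|f\|_{1+\rho}$ for all $f$.
\item[(b)] If $f$ has mean zero, then $\|Tf\|_2\le\sqrt\rho\,\|f\|_2$ and $|Tf|\le\frac{\Gamma-1}{2}\|f\|_1$.
\item[(c)] $P_i(v\mid\pa)/\Gamma\le P_i(v\mid\pa,u)\le\Gamma P_i(v\mid\pa)$ for all $u$ and $v$.
\end{enumerate}
\end{lemma}

\begin{proof}
Discard the values $v$ with $P_i(v\mid\pa)=0$, and put $r_u(v)=P_i(v\mid\pa,u)/P_i(v\mid\pa)$. Averaging Definition~\ref{def:bounded} over $u'$ gives $r_u(v)\le\Gamma r_u(v')$. As $r_u$ has mean one, this gives (c), as well as $\osc r_u\le\Gamma-1$. If $f$ has mean zero, then $Tf(u)=\E[f\,(r_u-c)]$ for every constant $c$. Taking $c$ to be the midpoint of the range of $r_u$ gives the second claim of (b).

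Thus $T$ is a strictly positive stochastic matrix whose cross ratios are at most $\Gamma$. So is its adjoint $T^*$, which takes the conditional expectation of a function of $U_i$ given $V_i$, because rescaling rows and columns preserves cross ratios. For any such matrix $K$ and any real function $h$, Birkhoff's inequality states that
\begin{equation}\label{eq:birk}
\osc\log(Ke^h)\le\sqrt\rho\,\osc h.
\end{equation}
Here is a proof. Fix two rows $u$ and $u'$, and let $\pi_t$ and $\pi_t'$ be the distributions proportional to $K(u,\cdot)e^{th}$ and $K(u',\cdot)e^{th}$. For a set $S$ with $\pi_t(S)>\pi_t'(S)$, put
\[
m=\sqrt{\pi_t(S)\,\pi_t'(S^c)},\qquad l=\sqrt{\pi_t(S^c)\,\pi_t'(S)}.
\]
Summing the cross ratio inequalities gives $m\le\sqrt\Gamma\,l$, and Cauchy--Schwarz gives $m+l\le1$. Hence
\[
\pi_t(S)-\pi_t'(S)=m^2-l^2\le\frac{m-l}{m+l}\le\sqrt\rho.
\]
So the total variation distance between $\pi_t$ and $\pi'_t$ is at most $\sqrt\rho$, and
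\[
\log(Ke^h)(u)-\log(Ke^h)(u')=\int_0^1\big(\E_{\pi_t}h-\E_{\pi_t'}h\big)\,dt\le\sqrt\rho\,\osc h.
\]

For (a), let $q>1+\rho$, and let $f$ maximize $\|Tf\|_2$ over the compact set of nonnegative functions with $\|f\|_q=1$. For any $\tilde f$ in this set,
\[
\E[\tilde f\,T^*Tf]=\E[T\tilde f\cdot Tf]\le\|Tf\|_2^2=\E[f\,T^*Tf].
\]
By the equality case of H\"older's inequality, $f^{q-1}$ is proportional to $T^*Tf$, which is strictly positive. Applying \eqref{eq:birk} twice gives
\[
(q-1)\osc\log f=\osc\log(T^*Tf)\le\rho\,\osc\log f.
\]
Since $q-1>\rho$, the function $f$ is constant and the maximum is $1$. Letting $q\downarrow1+\rho$ and using $|Tf|\le T|f|$ proves (a).

Finally, apply (a) to $1+\varepsilon f$, where $f$ has mean zero, and square both sides. This gives $1+\varepsilon^2\|Tf\|_2^2\le1+\rho\,\varepsilon^2\|f\|_2^2+O(\varepsilon^3)$, and hence the first claim of (b).
\end{proof}

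For the second lemma, fix a $\Gamma$-bounded model and two interventions, which may be equal or empty. Draw $U$. Then draw states $V$ and $V^\circ$ from the two intervened models, independently given $U$. I call these \emph{paired runs}. No actualized refinement is involved in them.

Let $\FF_i$ be generated by the first $i$ variables of both runs. Since $U_i$ is independent of $\FF_{i-1}$,
\begin{equation}\label{eq:step}
\E[f(V_i)\,g(V_i^\circ)\mid\FF_{i-1}]=\sum_u\Pr(U_i=u)\,Tf(u)\,T^\circ g(u).
\end{equation}
Here $T$ and $T^\circ$ are the operators of Lemma~\ref{lem:one} for the two intervened models at their current parent values, and $f$ and $g$ may depend on $\FF_{i-1}$. Taking $g=1$ or $f=1$ shows that each run follows its own CBN table given $\FF_{i-1}$. So the forecasts $F_i$ of $Y(V)$ and $F_i'$ of $Y'(V^\circ)$, each computed in its own network, are both martingales for $(\FF_i)$. Therefore
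\begin{equation}\label{eq:cov}
\Cov\big(Y(V),Y'(V^\circ)\big)=\sum_i\E[\Delta_i\Delta_i'].
\end{equation}

\begin{lemma}\label{lem:two}
Paired runs satisfy the following.
\begin{enumerate}
\item[(a)] $\E[f(V)g(V^\circ)]\le\|f(V)\|_{1+\rho}\,\|g(V^\circ)\|_{1+\rho}$ for all nonnegative $f$ and $g$.
\item[(b)] $|\Cov(Y(V),Y'(V^\circ))|\le\kappa\,(\sum_ia_ia_i')^\theta$.
\item[(c)] $|\E[\Delta_i\Delta_i'\mid\FF_{i-1}]|\le\rho\,\big(\E[\Delta_i^2\mid\FF_{i-1}]\;\E[(\Delta_i')^2\mid\FF_{i-1}]\big)^{1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $q=1+\rho$. Put $f_i=\E[f(V)^q\mid V_1,\dots,V_i]^{1/q}$, and define $g_i$ likewise from $V^\circ$. View $f_i$ and $g_i$ as functions of their last argument. By \eqref{eq:step}, Cauchy--Schwarz, and Lemma~\ref{lem:one}(a),
\[
\E[f_ig_i\mid\FF_{i-1}]\le\|Tf_i\|_2\,\|T^\circ g_i\|_2\le f_{i-1}g_{i-1}.
\]
Hence $\E[f_ng_n]\le f_0g_0$, which is (a). Part (c) follows from \eqref{eq:step}, Cauchy--Schwarz, and Lemma~\ref{lem:one}(b).

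For (b), applying (a) to $|\Delta_i|$ and $|\Delta_i'|$ gives $|\E[\Delta_i\Delta_i']|\le\|\Delta_i\|_q\|\Delta_i'\|_q$. Next put $\alpha_i=\E[\,|\Delta_i|\mid V_1,\dots,V_{i-1}]$, and define $\alpha_i'$ likewise. By \eqref{eq:step}, Lemma~\ref{lem:one}(b), part (a), and Jensen's inequality,
\[
|\E[\Delta_i\Delta_i']|\le\frac{(\Gamma-1)^2}{4}\,\E[\alpha_i\alpha_i']\le\frac{(\Gamma-1)^2}{4}\,\|\Delta_i\|_q\|\Delta_i'\|_q.
\]
Together these give $|\E[\Delta_i\Delta_i']|\le\kappa\|\Delta_i\|_q\|\Delta_i'\|_q$. Since $1/q=\theta+(1-\theta)/2$, we have $\|h\|_q\le\|h\|_1^\theta\|h\|_2^{1-\theta}$ for all $h$. H\"older's inequality for the sum over $i$ now yields
\[
\sum_i\|\Delta_i\|_q\|\Delta_i'\|_q\le\Big(\sum_ia_ia_i'\Big)^\theta\Big(\sum_i\|\Delta_i\|_2\|\Delta_i'\|_2\Big)^{1-\theta}.
\]
The last sum is at most $(\Var Y\,\Var Y')^{1/2}\le1$, so (b) follows from \eqref{eq:cov}.
\end{proof}

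\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
\emph{Upper bound.} For paired runs of $M$ without intervention, $\err(M)=\Var\mu_M(U)=\Cov(Y(V),Y(V^\circ))$. Apply Lemma~\ref{lem:two}(b).

\emph{Lower bound.} Let $\ell_i(v,\pa)$ be as in the proof of Proposition~\ref{pro:trans}, and set it to zero at arguments of probability zero. Put
\[
\pi_i(\pa)=\sum_vP_i(v\mid\pa)\,\mathbf 1\{\ell_i(v,\pa)>0\},\qquad
\varphi_i(v,\pa)=\mathbf 1\{\ell_i(v,\pa)>0\}-\pi_i(\pa).
\]
Let the $U_i$ be fair signs, and for $|s|\le1$ put
\begin{equation}\label{eq:pert}
P_i(v\mid\pa,u)=P_i(v\mid\pa)\big(1+su\,\varphi_i(v,\pa)\big).
\end{equation}
This is a model over $C$. For $|s|<1$, its odds ratios at $\pa$ are at most
\[
\frac{(1+|s|(1-\pi))(1+|s|\pi)}{(1-|s|(1-\pi))(1-|s|\pi)}
=\frac{1+|s|+s^2\pi(1-\pi)}{1-|s|+s^2\pi(1-\pi)}\le\frac{1+|s|}{1-|s|},
\]
where $\pi=\pi_i(\pa)$. So it is $\Gamma$-bounded if $|s|\le(\Gamma-1)/(\Gamma+1)$, that is, if $s^2\le1-\theta^2$.

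Expanding the product of the tables gives
\begin{equation}\label{eq:exp}
\mu_M(u)=\sum_{S\subseteq\{1,\dots,n\}}s^{|S|}\,y_S\prod_{i\in S}u_i,\qquad
y_S=\E\Big[Y\prod_{i\in S}\varphi_i(V_i,\Pa_i)\Big],
\end{equation}
with the expectation taken in $C$. Both $\varphi_i$ and $\ell_i$ have mean zero given $\Pa_i$, so
\[
y_{\{i\}}=\E[\ell_i\varphi_i]=\E[\ell_i\mathbf 1\{\ell_i>0\}]=b_i/2.
\]
Hence $\err(M)=\sum_{S\ne\emptyset}s^{2|S|}y_S^2\ge s^2B/4$. Take $s^2=1-\theta^2$.

\emph{Optimality.} Let $C$ consist of $m$ blocks of $k$ independent fair signs. Let $Y$ indicate that the sum of some block exceeds $t\sqrt k$. This pair is monotone, and hence transparent. Let the $U_i$ be fair signs, with $P_i(v\mid u)=(1+\sqrt\rho\,uv)/2$. The odds ratio of this model is exactly $\Gamma$. In paired runs, the pairs $(V_i,V_i^\circ)$ are independent and have correlation $\rho$.

Let $g$ be the standard normal density. Put $\eta=1-\Phi(t)$, $j=J_\rho(\eta,\eta)$, and $m=\lfloor1/\eta\rfloor$. Keep $t$ fixed and let $k\to\infty$. By the central limit theorem,
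\[
\err(M)=\Cov\big(1-Y(V),\,1-Y(V^\circ)\big)\ \longrightarrow\ e(t):=(1-2\eta+j)^m-(1-\eta)^{2m}.
\]
For independent variables we have $\Delta_i=\E[Y-Y^{(i)}\mid V_1,\dots,V_i]$, where $Y^{(i)}$ is the outcome after redrawing $V_i$ alone. So
\begin{equation}\label{eq:redraw}
a_i\le\E|Y-Y^{(i)}|.
\end{equation}
Here this is at most half the probability that $V_i$ is pivotal for its block. By the de Moivre--Laplace theorem, that probability is asymptotic to $2g(t)/\sqrt k$. Hence $\limsup_kA\le m\,g(t)^2$.

Now let $t\to\infty$. Then $\eta=\exp(-t^2/2+o(t^2))$, and so $m\,g(t)^2=\exp(-t^2/2+o(t^2))$. Integrating the bivariate normal density over $[-t-1,-t]^2$ gives $j\ge\exp(-t^2/(1+\rho)-O(t))$. In particular $\eta^2=o(j)$. By convexity,
\[
e(t)\ge m\,(j-\eta^2)(1-\eta)^{2m}\ge\exp\big(-\theta t^2/2-o(t^2)\big),
\]
because $1/(1+\rho)-1/2=\theta/2$ and $(1-\eta)^{2m}\to e^{-2}$. So $e(t)/(m\,g(t)^2)^{\theta'}\to\infty$ for every $\theta'>\theta$. Choosing first $t$ and then $k$ large completes the proof.
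\end{proof}

Corollary~\ref{cor:main} follows at once, since $A=B$ for transparent pairs.

\begin{proof}[\bf Proof of Theorem~\ref{thm:all}]
Consider only table entries $(v,\pa)$ with $P_i(v\mid\pa)>0$. For any model $M$ over $C$, write $P_i(v\mid\pa,u)=P_i(v\mid\pa)(1+\varphi_{i,u}(v,\pa))$. Then
\[
\mu_M(u)=\sum_Sy_S(u),\qquad y_S(u)=\E\Big[Y\prod_{i\in S}\varphi_{i,u_i}(V_i,\Pa_i)\Big],
\]
with the expectation taken in $C$. The random vectors $\varphi_{i,U_i}$ are independent and have mean zero, so the $y_S(U)$ are orthogonal. Thus $\err(M)=\sum_{S\ne\emptyset}w_S$, where $w_S=\E[y_S(U)^2]$.

Now let $M$ be $\Gamma$-bounded, so that $1/\Gamma-1\le\varphi_{i,u}\le\Gamma-1$ by Lemma~\ref{lem:one}(c). Put $\lambda=\Gamma/(\Gamma-1)>1$. For $0<t\le\lambda$, replacing each $\varphi_{i,u}$ with $t\varphi_{i,u}$ gives a model $M_t$ over $C$, with $\err(M_t)=\sum_{S\ne\emptyset}t^{2|S|}w_S$. For $t<1$, define $\gamma\in(0,1)$ by $t^\gamma\lambda^{1-\gamma}=1$. H\"older's inequality gives
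\begin{equation}\label{eq:interp}
\err(M)\le\err(M_t)^\gamma\,\err(M_\lambda)^{1-\gamma}\le\err(M_t)^\gamma.
\end{equation}

For (a), choose $t$ so small that $((1+t\Gamma)/(1-t))^2\le\Gamma_0$. Then $M_t$ is $\Gamma_0$-bounded, and \eqref{eq:interp} gives the claim.

For (b), let $K_i=\E[\varphi_{i,U_i}\varphi_{i,U_i}^{\top}]$, a positive semidefinite matrix indexed by table entries. Then
\[
w_S=h_S^\top\Big(\bigotimes_{i\in S}K_i\Big)h_S,\qquad
h_S\big((e_i)_{i\in S}\big)=\E\big[Y\,\mathbf 1\{(V_i,\Pa_i)=e_i\text{ for all }i\in S\}\big],
\]
and $h_S$ does not depend on the model. Let $\Pi_i$ be the linear map that subtracts from a function of $(v,\pa)$ its mean under $P_i(\cdot\mid\pa)$. In the test model, $K_i^*=\Pi_i\Pi_i^\top/16$.

In $M$, each $\varphi_{i,u}$ is fixed by $\Pi_i$ and has squared Euclidean length at most $D\Gamma^2$. So in the positive semidefinite order,
\[
K_i=\Pi_iK_i\Pi_i^\top\preceq D\Gamma^2\,\Pi_i\Pi_i^\top=16D\Gamma^2K_i^*.
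\]
Take $t=1/(4\Gamma\sqrt D)$. Tensor products of positive semidefinite matrices preserve this order, so $t^{2|S|}w_S\le w_S^*$ for all $S$. Hence $\err(M_t)\le\err(M^*)$, and \eqref{eq:interp} gives (b).

The final statement follows from (a), (b), and $\err(M^*)\le\err_9(C,Y)$.
\end{proof}

The next lemma connects paired runs to the actualized refinement.

\begin{lemma}\label{lem:rec}
Let $M$ be $\Gamma$-bounded, and condition on $X=x$ and $Z=z$. The actual state $V$ and the counterfactual state $V'$ can be generated together with a state $V^\circ$ such that $V$ and $V^\circ$ are paired runs for the interventions $(X,Z)\gets(x,z)$ and $(X,Z)\gets(x',z)$, and $\Pr(V'\ne V^\circ)\le R$.
\end{lemma}

\begin{proof}
The set $\{X\}\cup Z$ contains the endogenous parents of all of its members. Conditioning on its value therefore leaves the distribution of $(U_i)_{i\in I}$ and the mechanisms of $(V_i)_{i\in I}$ unchanged. By induction along the order, the actualized refinement keeps $Z$ at $z$. So the exogenous variables outside $I$ play no further role, and $V$ is a run of $M$ under $(X,Z)\gets(x,z)$. Draw $V^\circ$ as its paired run.

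Let $V'$ copy $V^\circ$ up to the first $i\in I$ at which $\Pa_i^\circ=\Pa_i$. From that variable onwards, generate $V'$ by the rule of the actualized refinement. Before that point the rule prescribes fresh draws for the descendants of $X$, so $V'$ has the correct distribution given $(U,V)$. If there is no such $i$, then $V'=V^\circ$.

By Lemma~\ref{lem:two}(a), the identity $1/(1+\rho)=(1+\theta)/2$, and H\"older's inequality,
\[
\Pr(\Pa_i^\circ=\Pa_i)\le\sum_{\pa}\big(P(\pa)P'(\pa)\big)^{(1+\theta)/2}
\le c_i^\theta\Big(\sum_{\pa}\sqrt{P(\pa)P'(\pa)}\Big)^{1-\theta}\le c_i^\theta.
\]
Summing over $i\in I$ gives the claim.
\end{proof}

Write $Q_M^\circ=\E[Y(V)Y'(V^\circ)]$. Lemma~\ref{lem:rec} shows that $|Q_M-Q_M^\circ|\le R$.

\begin{proof}[\bf Proof of Theorem~\ref{thm:world}]
(a) We have $Q_M^\circ-pp'=\Cov(Y(V),Y'(V^\circ))$. Apply Lemma~\ref{lem:two}(b).

(b) Let $\mu'(U)=\E[Y'(V^\circ)\mid U]$, which also equals $\E[Y'(V^\circ)\mid U,V]$. Then
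\[
\big|\E[Y'(V')\mid U,V]-p'\big|\le\Pr(V'\ne V^\circ\mid U,V)+|\mu'(U)-p'|.
\]
The first term has expectation at most $R$. The second has expectation at most $(\Var\mu'(U))^{1/2}$, which is bounded by Theorem~\ref{thm:main} applied to the second network.

(c) Since $R=0$, we have $Q_M=Q_M^\circ$ for every $\Gamma$-bounded $M$. In $C$ itself the paired runs are independent, so $Q_C=pp'$.

For each $i\in I$, the supports of $\Pa_i$ under $P$ and under $P'$ are disjoint. We can therefore perturb the table of $V_i$ separately on the two supports, using the same fair sign $U_i$. On the first, use \eqref{eq:pert} for $(P,Y)$ with parameter $s$. On the second, use it for $(P',Y')$ with parameter $s'$. Leave all other entries unchanged. A perturbed run stays within the support of the unperturbed one. So by \eqref{eq:exp}, whenever $s^2$ and $(s')^2$ are at most $1-\theta^2$, we obtain a $\Gamma$-bounded model with
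\[
Q_M-pp'=H(ss'),\qquad H(t)=\sum_{S\ne\emptyset}t^{|S|}\,y_S\,y_S'.
\]
The linear coefficient of $H$ is $\beta/4$. Taking $s=1$ in \eqref{eq:exp} shows that $\sum_{S\ne\emptyset}y_S^2$ is the variance of a variable with values in $[0,1]$, and likewise for $y'$. Hence $\sum_{S\ne\emptyset}|y_Sy_S'|\le1/4$.

Put $t_1=(1-\theta^2)/4$ and $d=\lceil\log_2(1/\beta)\rceil$. By Proposition~\ref{pro:trans} and Cauchy--Schwarz, $\beta\le1/4$, so $d\ge2$. Let $H_d$ be the part of $H$ of degree at most $d$. On $[-t_1,t_1]$ we have $|H-H_d|\le t_1^{d+1}/4$.

Bernstein's inequality says that the linear coefficient of a real polynomial of degree at most $d$ is bounded by $d$ times its maximum absolute value on $[-1,1]$. Applied to $t\mapsto H_d(t_1t)$, it gives
\[
\max_{|t|\le t_1}|H(t)|\ \ge\ \frac{t_1}{4}\Big(\frac\beta d-t_1^d\Big)\ \ge\ \frac{t_1\beta}{8d},
\]
where the last step uses $t_1^d\le4^{-d}\le\beta\,2^{-d}\le\beta/(2d)$. Every $t\in[-t_1,t_1]$ equals $ss'$ for some admissible $s$ and $s'$, and this proves (c).
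\end{proof}

Corollary~\ref{cor:world} follows because $\beta=\sum_ia_ia_i'$ under transparency, the identified set contains $pp'$, and the lower bound in (c) is increasing in $\beta$.

\begin{proof}[\bf Proof of Theorem~\ref{thm:partial}]
By Lemma~\ref{lem:rec}, it suffices to prove the bounds for $Q_M^\circ$, without the term $R$.

(a) The first bound follows from \eqref{eq:cov}, Lemma~\ref{lem:two}(c), and Cauchy--Schwarz, since $\sum_i\E\Delta_i^2=p(1-p)$ and likewise for $Y'$. The second is Lemma~\ref{lem:two}(a) for indicators.

(b) Write $J=J_\rho$. This function is $1$-Lipschitz in each argument and smooth on $(0,1)^2$, and $J(a,b)=ab$ on $\{0,1\}^2$. Put $s=\Phi^{-1}(a)$ and $t=\Phi^{-1}(b)$. Let $g$ be the standard normal density, and let $h$ be the bivariate normal density with correlation $\rho$ at $(s,t)$. Differentiating $\partial_aJ=\Phi((t-\rho s)/\sqrt{1-\rho^2})$, and using symmetry, gives
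\[
\partial_a^2J=-\frac{\rho h}{g(s)^2},\qquad
\partial_a\partial_bJ=\frac{h}{g(s)g(t)},\qquad
\partial_b^2J=-\frac{\rho h}{g(t)^2}.
\]

We may assume that $\varepsilon<1$. Put $\eta=\varepsilon/8$, and consider the martingales $G_i=\eta+(1-2\eta)F_i$ and $G_i'=\eta+(1-2\eta)F_i'$. Expand $J(G_i,G_i')$ around $(a,b)=(G_{i-1},G_{i-1}')$, and take expectations given $\FF_{i-1}$. The first order terms vanish. With $\zeta=(G_i-G_{i-1})/g(s)$ and $\zeta'=(G_i'-G_{i-1}')/g(t)$, the second order terms contribute
\[
\frac h2\,\E\big[2\zeta\zeta'-\rho\zeta^2-\rho(\zeta')^2\mid\FF_{i-1}\big]\le0
\]
by Lemma~\ref{lem:two}(c). The third derivatives of $J$ are bounded on $[\eta,1-\eta]^2$. So the remainder is at most $K(|\Delta_i|^3+|\Delta_i'|^3)$, where $K>0$ depends only on $\varepsilon$ and $\Gamma$. Summing over $i$ gives $\E J(G_n,G_n')\le J(G_0,G_0')+KL$.

Since $|G_i-F_i|\le\eta$ and $|G_i'-F_i'|\le\eta$, it follows that
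\[
Q_M^\circ=\E J(F_n,F_n')\le J(p,p')+4\eta+KL.
\]
The upper bound holds with $\delta=\varepsilon/(2K)$. For the lower bound, replace $Y'$ with $1-Y'$ and use $J_{-\rho}(p,p')=p-J_\rho(p,1-p')$.

For optimality, let $X$ be the only parent of $n$ fair signs, so that $R=0$. Let $Y$ and $Y'$ indicate that their sum is at most $\sqrt n\,\Phi^{-1}(p_*)$ and $\sqrt n\,\Phi^{-1}(p_*')$ respectively. Let the $U_i$ be fair signs, with
\[
P_i(v\mid x,u)=\frac{1+\sqrt\rho\,uv}{2},\qquad P_i(v\mid x',u)=\frac{1+(r/\sqrt\rho)\,uv}{2}.
\]
This model is $\Gamma$-bounded, and the pairs $(V_i,V_i')$ are independent with correlation $r$. The central limit theorem gives $(p,p')\to(p_*,p_*')$ and $Q_M\to J_r(p_*,p_*')$.

A sum of $j$ fair signs takes any given value with probability $O((j+1)^{-1/2})$. So $|\Delta_i|=O((n-i+1)^{-1/2})$, and \eqref{eq:redraw} gives $\E|\Delta_i|=O(n^{-1/2})$. The same holds for $\Delta_i'$. Hence $L=O(n^{-1/2}\log n)$.
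\end{proof}

\subsection{Details on the Examples}

\paragraph{Example~\ref{ex:patient}.}
The risk under $X\gets x$ is $1-(1-q_x^k)^m$, so $q_x^k=O(1/m)$. Redrawing a component changes the outcome only if that component changes and the other $k-1$ components of its sufficient cause are present. By \eqref{eq:redraw}, each of the $mk$ influences is at most $2q_x(1-q_x)q_x^{k-1}\le2q_x^k$. Hence $\sum_ia_ia_i'=O(k/m)$. With $x=1$, $x'=0$, $Y$ indicating illness, and $Y'=1-Y$, the probability of necessity is $Q_M/0.11$, and $pp'/0.11=0.9$.

For a deterministic model, let $U_i$ be the pair of responses of the $i$th component to $X=0$ and to $X=1$, and let $X$ copy its own exogenous parent. If the two responses are independent, the probability of necessity is $0.9$. Since $q_0<q_1$, we can instead let the first response imply the second. Then illness without exposure implies illness with it, and the probability of necessity is $(0.11-0.10)/0.11=1/11$.

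\paragraph{Example~\ref{ex:history}.}
Given the history, two independent draws of $V_i$ differ with probability at most $2\lambda/n$. Forecasts lie in $[0,1]$, so Jensen's inequality gives $a_i\le2\lambda/n$.

\paragraph{Example~\ref{ex:common}.}
Put $h_i(u)=1+su\,(F_i-F_0)\in[1-s,1+s]$. Given $U=u$, the table of $V_i$ is its CBN table multiplied by $h_i(u)/h_{i-1}(u)$. The denominator does not depend on the value of $V_i$, so the odds ratios are at most $((1+s)/(1-s))^2$. This equals $\Gamma$ for $s=\sqrt\rho$. Finally, $\E[Y\mid U=u]=\E Y+su\Var Y$.

\paragraph{Example~\ref{ex:rec}.}
The influence of $W$ is zero, and the other influences are as in Example~\ref{ex:patient}. Give $W$ the hidden cause used at the end of the proof of Theorem~\ref{thm:partial}, and give the other variables none. Then $\Pr(W'=W)=(1+r)/2$, where $r\in[-\rho,\rho]$ is arbitrary. If $W'=W$, all components keep their actual values. Otherwise all of them are drawn afresh. So
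\[
Q_M=\frac{1+r}{2}\,p+\frac{1-r}{2}\,p^2,
\]
which varies by $\rho\,p(1-p)$ as $r$ runs through $[-\rho,\rho]$.

\end{document}
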